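# How Many Outcomes Must Matching See? Statistical and Computational Limits under Sufficient Dimension Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matching on covariates obtained from sufficient dimension reduction uses outcomes to design the study, which convention forbids. We determine how many outcomes such a design needs. Suppose that there are $n$ subjects and $p=n^\gamma$ covariates, that sliced inverse regression identifies a central subspace of dimension at most $d$, and that the link has smoothness $s>\max\{1,d/2\}$. The propensity score is not modeled. For $\gamma$ below an explicit bound, the optimal error of matching or weighting after inspecting $m$ outcomes is $n^{-1/2}+\theta^s\sqrt{p/n}$ up to a factor $n^{o(1)}$, where $\theta=\min\{1,\sqrt{p/m}\}$. In polynomial time it is $n^{-1/2}+\theta^s$, under a standard lattice-based hardness assumption. Thus $\sqrt n$-consistency requires about $p^{1+1/s}$ outcomes with unlimited computation, and about $pn^{1/s}$ in polynomial time. No polynomial-time outcome-blind design has any polynomial rate. Pair matching without replacement attains both rates, and its paired $t$-interval is asymptotically valid above the thresholds. The lower bounds allow the inspected outcomes to be chosen adaptively.

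**Key words and phrases:** Causal inference; Central subspace; Matching; Outcome-blind design; Statistical-computational gap

## 1 Introduction

Matching estimates a causal effect by comparing treated subjects with similar controls (Rosenbaum and Rubin, 1983). Much of its appeal is that the comparison can be fixed before any outcome is seen (Rubin, 2008). Its weakness is dimension. The bias of nearest neighbor matching grows quickly with the number of covariates (Abadie and Imbens, 2006; Viel, Truquet and Yamane, 2025). Paired inference after quadratic optimal matching is valid with three continuous covariates but can fail with four (Jin, 2026). Signed weights reach higher fixed dimensions when the regression is smooth (Holzmann and Meister, 2024).

Luo and Zhu (2017) proposed to match on the reduced covariates given by sufficient dimension reduction (SDR) of the outcome. Their theory treats the central subspace as known, and gives $\sqrt n$-consistency when its dimension is at most four. In practice the subspace is learned from outcomes, so the design is no longer blind. Prognostic scores (Hansen, 2008), pilot designs (Aikens, Greaves and Baiocchi, 2020) and cross-balancing (Jin and Zubizarreta, 2025) make the same trade.

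Existing theory does not say whether this trade is necessary. Over a convex class of regression functions, blind weights are nearly minimax (Donoho, 1994; Armstrong and Kolesár, 2021). Linear estimators can be suboptimal over nonconvex classes (Cai and Low, 2004), and an unknown subspace makes the class nonconvex. However, a blind design sees the treatments, and could try to find and balance every direction in which the groups differ. Augmented weighting (Hirshberg and Wager, 2021) uses all the outcomes. The recent lower bounds of Cytrynbaum (2026) concern variance in randomized experiments.

In this article we find the optimal error exponent of a design that inspects $m$ outcomes, with and without a limit on computation. With $\theta=\min\{1,\sqrt{p/m}\}$, Theorem 4 gives the following, up to factors $n^{o(1)}$.

| | optimal error | error when blind | outcomes needed for error $n^{-1/2}$ |
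|---|---|---|---|
| unlimited computation | $n^{-1/2}+\theta^s\sqrt{p/n}$ | $\sqrt{p/n}$ | $p^{1+1/s}$ |
| polynomial time | $n^{-1/2}+\theta^s$ | $1$ | $p\,n^{1/s}$ |

Accurate blind designs therefore exist, but they cannot be computed efficiently. A polynomial-time design has to learn from outcomes, and sliced inverse regression (SIR; Li, 1991) followed by a linear program does so at the optimal rate. The positive result accounts for the estimation of the subspace, lets $p$ grow, and replaces $d\le4$ by $d<2s$.

Section 2 reviews the framework. Section 3 constructs the matching, and Section 4 proves the upper and lower bounds. Section 5 gives the algorithm, and Section 6 discusses the scope of the results.

## 2 A review of literature

### 2.1 Potential outcomes and designs

We observe $n$ independent copies of $(X,T,Y)$, where $X\in\mathbb R^p$, $T\in\{0,1\}$ and $Y=Y(T)$. We assume ignorability, $Y(t)\perp\!\!\!\perp T\mid X$. Write
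$$\pi(x)=P(T=1\mid X=x),\quad f(x)=E\{Y(0)\mid X=x\},\quad \tau=E\{Y(1)-Y(0)\mid T=1\}.$$
The target $\tau$ is the average causal effect among the treated.

An **$m$-outcome design** is a possibly randomized procedure of the following form. It sees all covariates, all treatments and all treated outcomes. It inspects at most $m$ control outcomes, choosing each in the light of the earlier ones. It then outputs real numbers $w_0$ and $w_j$, and the estimate is
$$\hat\tau=w_0+\sum_{j\text{ an uninspected control}}w_jY_j .\tag{1}$$
The case $m=0$ includes matching on covariates or propensity scores, inverse probability weighting and balancing weights, with or without least squares adjustment. The case $m=n$ includes every estimator. Free access to treated outcomes only strengthens the lower bounds, and our matchings do not use it.

Throughout, $\ell=\log n$ and $n$ is large. Constants $C,c$ depend only on the fixed parameters of the model. For a set $\mathcal D$ of vectors, $H(u,\mathcal D)$ is the logarithm of its covering number at radius $u$ in the maximum norm.

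### 2.2 Sufficient dimension reduction

SDR assumes that
$$Y(0)\perp\!\!\!\perp X\mid\beta'X\tag{2}$$
for a $p\times d'$ matrix $\beta$ with orthonormal columns. Then $f(x)=g(\beta'x)$. Only a bound $d\ge d'$ needs to be known.

Fix $s>1$ and put $r=\lceil s\rceil-1$. Let $\mathcal G$ consist of the links $g$ such that $|g(0)|\le L$, the partial derivatives of orders $1,\dots,r$ are bounded by $L$, and those of order $r$ are $(s-r)$-Hölder with constant $L$. The Lipschitz Hessian assumed by Luo and Zhu corresponds to $s=3$.

Fix cut points $y_1=0,y_2,\dots,y_J$. Let $\Sigma=\operatorname{var}(X\mid T=0)$, and let $M$ have columns $\operatorname{cov}\{X,I(Y\le y_j)\mid T=0\}$. The linearity condition in the control group is
$$E(X\mid\beta'X,T=0)-E(X\mid T=0)\in\operatorname{span}(\Sigma\beta).\tag{3}$$
By ignorability, (2) and (3), the columns of $\Sigma^{-1}M$ lie in $\operatorname{span}(\beta)$. This is the principle of SIR. We let $\hat\beta$ consist of $d$ leading left singular vectors of the sample version $\hat\Sigma^{-1}\hat M$. When this is undefined, $\hat\beta$ is any $p\times d$ matrix with orthonormal columns.

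### 2.3 Continuous learning with errors

Fix $c_0>0$. In the problem $\mathrm{CLWE}(q,c_0)$ one receives polynomially many independent pairs $(x,\phi)$ with $x\sim N(0,I_q)$. Under the null, $\phi$ is uniform on $[0,2\pi)$ and independent of $x$. Under the alternative,
$$\phi=6\sqrt q\,u'x+N(0,q^{-2c_0})\pmod{2\pi},$$
where $u$ is one uniformly random unit vector shared by all the pairs.

Bruna, Regev, Song and Tang (2021, Theorem 1.1) proved that a polynomial-time test with non-negligible advantage yields a polynomial-time quantum algorithm approximating worst-case lattice problems within polynomial factors. Their frequency parameter equals $6\sqrt{q/(2\pi)}$ here, which exceeds the required $2\sqrt q$. No such algorithm is believed to exist. As is customary, we compute with real numbers and suppress their rounding to polynomially many bits.

## 3 Matching based on SDR

Matching on $\hat\beta'X$ alone does not control the imbalance in the directions that $\hat\beta$ has missed. We therefore stratify on $\hat\beta'X$ and, within strata, balance low-order moments of the *original* covariates. Minimizing a worst-case imbalance follows Kallus (2020) and Hirshberg and Wager (2021).

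Take $m\le n/2$; a larger budget is truncated. Compute $\hat\beta$ from the controls among the first $m$ subjects. The other subjects form the main sample $\mathcal N$, of whom $n_1$ are treated. Put
$$\theta=\min\{1,\sqrt{p/m}\},\qquad k^*=\lfloor\log_2(1/\theta)\rfloor .$$
For $0\le k\le k^*$, divide $[-\ell,\ell]^d$ into $2^{kd}$ equal cubes. The level-$k$ stratum of subject $i$ is the cube containing the point of $[-\ell,\ell]^d$ nearest to $\hat\beta'X_i$. Let $V_k\subset\mathbb R^{\mathcal N}$ consist of the vectors that agree, on each level-$k$ stratum, with a polynomial in $X_i$ of degree at most $r$. These spaces are nested, and $\dim V_k\le C2^{kd}p^r$. Define
$$\mathcal C=\Big\{\sum_{k=0}^{k^*}\psi_k:\ \psi_k\in V_k,\ \|\psi_k\|_\infty\le2^{-ks}\Big\}.$$

When computation is unlimited we use a larger set. Let $\mathcal F$ consist of the vectors $\ell^{-s-1}(\tilde g(\tilde\beta'X_i))_{i\in\mathcal N}$, where $\tilde g\in\mathcal G$ and $\tilde\beta$ has at most $d$ orthonormal columns and satisfies
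$$\max_{i\in\mathcal N}|\tilde\beta'(I-\hat\beta\hat\beta')X_i|\le\theta\ell.\tag{4}$$
Let $\mathcal C^+$ be the closed convex hull of $\mathcal C\cup\mathcal F\cup(-\mathcal F)$.

Let $\mathcal Z$ be the set of weights $z_j\in[0,1]$ on the main-sample controls with $\sum_j z_j=n_1$. The imbalance of a vector $\psi$ is
$$B(z,\psi)=\sum_{T_i=1}\psi_i-\sum_{T_j=0}z_j\psi_j .$$
For $\mathcal D=\mathcal C$ or $\mathcal D=\mathcal C^+$, the matching is formed in three stages.

**Balancing.** Choose $\hat z\in\mathcal Z$ to minimize $\max_{\psi\in\mathcal D}|B(z,\psi)|$.

**Rounding.** Use the strata at level $k_0=\min\{k^*,\lceil2\log_2\ell\rceil\}$. Take two fractional weights, from the same stratum whenever possible. Transfer a random amount with mean zero between them, so that both stay in $[0,1]$ and at least one becomes an integer. Repeat until a binary vector $z^\circ\in\mathcal Z$ results. This is the pivotal method of Deville and Tillé (1998).

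**Pairing.** Pair the treated subjects with the selected controls within level-$k_0$ strata as far as possible, and pair the rest arbitrarily.

Let $\hat\tau$ and $\hat S^2$ be the sample mean and variance of the $n_1$ paired differences. The following theorem shows that very accurate balance is feasible, whatever the form of the propensity score.

**Theorem 1.** *Let $T_i$, $i\in\mathcal N$, be independent with $P(T_i=1)\le1/2-\delta$, where $\delta>0$. Let $\mathcal D\subset[-2,2]^{\mathcal N}$ be nonrandom, compact, convex and symmetric. Suppose that $A\ge1$ and $H(u,\mathcal D)\le A/u$ for all $u\ge A/n$. Then, with probability tending to one uniformly in these choices,*
$$\min_{z\in\mathcal Z}\max_{\psi\in\mathcal D}|B(z,\psi)|\le CA\ell .$$

*Proof.* Let $N_1(E)$ and $N_0(E)$ count the treated and the controls in a set $E$. The variable $T_i-(1-\delta)(1-T_i)$ lies in $[-1,1]$ and has mean at most $-\delta$. By Hoeffding's lemma, its moment generating function at $\delta$ is at most one. Hence, for each fixed $E$,
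$$P\{N_1(E)>(1-\delta)N_0(E)+t\}\le e^{-\delta t}.$$
For each radius $v=2^jA/n\le4$ with $j\ge0$, fix a minimal $v$-cover of $\mathcal D$. Its elements have at most $(n+1)e^{A/v}$ upper level sets in total, and there are $O(\ell)$ radii. So with probability $1-O(\ell/n)$, all these sets satisfy
$$N_1(E)\le(1-\delta)N_0(E)+(A/v+2\ell)/\delta.\tag{5}$$
The controls also outnumber the treated with probability tending to one. Work on these events, and assume $n_1\ge1$, since otherwise the claim is trivial.

By symmetry and the minimax theorem, it suffices to find, for each $\psi\in\mathcal D$, some $z\in\mathcal Z$ with $B(z,\psi)\le CA\ell$. Select the $n_1$ controls with the largest values of $\psi$. Let $t$ be the smallest selected value and put $\varphi=\psi-t$. Then $|\varphi_i|\le4$ and
$$B(z,\psi)=B(z,\varphi)\le\sum_{T_i=1}(\varphi_i)_+-\sum_{T_j=0}(\varphi_j)_+.\tag{6}$$

Let $u_0=2A/(\delta n)$. For $u_0\le u\le4$, choose one of the radii $v\in(\delta u/4,\delta u/2]$ and a cover element $\tilde\psi$ within $v$ of $\psi$. Then
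$$\{\varphi>u\}\subset\{\tilde\psi>t+u-v\}\subset\{\varphi>(1-\delta)u\}.$$
Thus (5) gives
$$N_1(\varphi>u)\le(1-\delta)N_0\{\varphi>(1-\delta)u\}+C(A/u+\ell).$$
Integrate over $0<u\le4$, using $N_1\le n$ for $u<u_0$. The factor $1-\delta$ cancels in the change of variable. So the right side of (6) is at most $nu_0+CA\ell\le C'A\ell$. ∎

## 4 Asymptotic study

Fix $d$, $s>\max\{1,d/2\}$, $\delta\in(0,1/10]$, and a constant $L$ that is large enough in terms of $s$. The model $\mathcal M$ consists of the ignorable laws satisfying the next three assumptions.

**Assumption 1.** $P(T=1)\ge\delta$, $\pi(X)\le1/2-\delta$, and $E\exp\{(u'X)^2/L\}\le2$ for every unit vector $u$.

**Assumption 2.** Condition (2) holds with $d'\le d$ and $g\in\mathcal G$. The variance $\operatorname{var}\{Y(0)\mid X\}$ is at least $1/L$ and is an $L$-Lipschitz function of $\beta'X$. Moreover, $E[\{Y(0)-f(X)\}^4\mid X]\le L$ and $E\,Y(1)^4\le L$.

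**Assumption 3.** Condition (3) holds. The smallest eigenvalue of $\Sigma$ and the $d'$th singular value of $M$ are at least $1/L$.

The bound on $\pi$ is the usual requirement that there be enough controls to match without replacement (Jin, 2026). Assumption 3 says that SIR recovers the central subspace. The covariates need not have a density.

### 4.1 Error of the proposed matching

Define
$$\omega=(p^r/n)^{\min\{1,s/d\}},\qquad \nu=\{(p\theta^{2s}+\theta^{2s-d})/n\}^{1/2}.$$

**Theorem 2.** *Let $d\le p\le n$ and $m\le n/2$. Put $\rho=\omega+\theta^s$ for the matching based on $\mathcal C$, and $\rho=\omega+\nu$ for the matching based on $\mathcal C^+$. Uniformly over $\mathcal M$,*

*(1) $P\{|\hat\tau-\tau|>\ell^C(n^{-1/2}+\rho)\}\to0$;*

*(2) if $\rho\le n^{-1/2-\epsilon}$ for some fixed $\epsilon>0$, then $\sqrt{n_1}(\hat\tau-\tau)/\hat S\to N(0,1)$ in distribution.*

*Proof.* All probability statements below are uniform over $\mathcal M$.

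*The SIR error.* Let $\Delta=(I-\hat\beta\hat\beta')\beta$. We claim that $\|\Delta\|\le\theta\ell^{1/4}$ with probability tending to one. This is trivial if $\theta\ell^{1/4}\ge1$.

Otherwise $m/p\to\infty$. Sub-Gaussian concentration of sample means and covariance matrices (Vershynin, 2018, Chapter 4) gives
$$e:=\|\hat\Sigma^{-1}\hat M-\Sigma^{-1}M\|=O_P(\theta).$$
Since $\Sigma^{-1}M$ has rank at most $d$, the $(d+1)$th singular value of its estimate is at most $e$. Hence $\|(I-\hat\beta\hat\beta')\Sigma^{-1}M\|\le2e$. The matrix $\Sigma^{-1}M$ has column space $\operatorname{span}(\beta)$ and $d'$th singular value at least $c$. So $\|\Delta\|\le Ce$, proving the claim.

The main sample is independent of $\hat\beta$. By the sub-Gaussian tail bound, with probability tending to one, $\max_i|\hat\beta'X_i|\le\ell$ and the true $\beta$ satisfies (4). Condition on the first $m$ subjects and the main-sample covariates, on this event. Then $\mathcal C$ and $\mathcal C^+$ are fixed, and the $T_i$ are independent. Identifying functions with their vectors of sample values, we have $\ell^{-s-1}f\in\mathcal F$.

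*Approximation.* Consider any $\tilde f(x)=\tilde g(\tilde\beta'x)$ in the definition of $\mathcal F$. Then $|\tilde\beta'X_i|\le2\ell$ and $\|\tilde f\|_\infty\le C\ell$. In a level-$k$ stratum with center $t$, (4) gives
$$|\tilde\beta'X_i-\tilde\beta'\hat\beta t|\le\sqrt d\,\ell2^{-k}+\theta\ell\le C\ell2^{-k}.\tag{7}$$
Taylor expansion of $\tilde g$ at $\tilde\beta'\hat\beta t$ yields $\tilde f_k\in V_k$ with $\|\tilde f-\tilde f_k\|_\infty\le C\ell^s2^{-ks}$. Telescoping over $k$ and dividing by $\ell^{s+1}$, we obtain
$$\mathcal F\subset\mathcal C+[-\theta^s,\theta^s]^{\mathcal N}.\tag{8}$$
Both $\mathcal C$ and $\mathcal C^+$ lie in $[-2,2]^{\mathcal N}$.

*Balance over $\mathcal C$.* Let $1/(2n)\le u\le2$. Dropping the levels with $2^{-ks}\le u/4$ changes an element of $\mathcal C$ by at most $u/2$. What remains is bounded by 2 and lies in a space of dimension at most $Cp^ru^{-d/s}$. The volume bound gives
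$$H(u,\mathcal C)\le C\ell p^ru^{-d/s}.\tag{9}$$
For $\omega\le u\le2$ we have $p^ru^{1-d/s}\le2n\omega$, as one checks separately for $d\le s$ and $d>s$. So Theorem 1 applies with $A=C\ell n\omega$.

*Balance over $\mathcal C^+$.* Each coordinate of $(\tilde\beta'X_i)_i$ lies in a fixed space of dimension at most $p$ and is bounded by $2\ell$. The functions $t\mapsto\ell^{-s-1}\tilde g(2\ell t)$ lie in a fixed Hölder ball on the unit ball. That Hölder ball has entropy at most $Cu^{-d/s}$ (Kolmogorov and Tikhomirov, 1961). Hence
$$H(u,\mathcal F)\le C\{p\log(C/u)+u^{-d/s}\},\qquad u\le1.$$

Put $u_k=2^{-k}\theta^s$, and let $k_1=O(\ell)$ be the first $k\ge0$ with $u_k\le1/(4n)$. Approximate each element of $\mathcal F$ successively in $u_k$-nets contained in $\mathcal F$, and apply (8) to the points of the coarsest net. This gives
$$\mathcal C^+\subset\mathcal C+\sum_{k=0}^{k_1}\operatorname{conv}(\mathcal R_k)+\Big[-\frac1{4n},\frac1{4n}\Big]^{\mathcal N}.$$
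Here $\mathcal R_k$ is a finite symmetric set of vectors bounded by $3u_k$, and $\log|\mathcal R_k|\le C(p\ell+u_k^{-d/s})$.

We cover the convex hulls by Maurey's sampling argument. Let $v=u/\{4(k_1+1)\}$. If $3u_k\le v$, the origin is a $v$-cover of $\operatorname{conv}(\mathcal R_k)$. Otherwise, draw $\lceil C\ell u_k^2/v^2\rceil$ elements of $\mathcal R_k$ according to the weights of a given convex combination. By Hoeffding's inequality and a union bound over coordinates, their average is within $v$ of that combination with positive probability.

Counting these averages and using $d<2s$, we find for $u\ge1/n$ that
$$H(u,\mathcal C^+)\le H(u/2,\mathcal C)+C\ell^5(p\theta^{2s}+\theta^{2s-d})/u^2 .$$
The last term is $C\ell^5n\nu^2/u^2$. So Theorem 1 applies with $A=Cn(\ell\omega+\ell^3\nu)$.

For both matchings, using (8) for the first, we conclude that with probability tending to one
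$$|B(\hat z,f)|+\max_{\psi\in\mathcal C}|B(\hat z,\psi)|\le\ell^Cn\rho.\tag{10}$$

*Rounding.* During rounding, $B(z,f)$ is a martingale with at most $n$ steps. By (7), a step within a stratum changes it by at most $C\ell2^{-k_0}$. At most $2^{k_0d}$ steps cross strata, and each changes it by at most $C\ell$. Therefore
$$E\{B(z^\circ,f)-B(\hat z,f)\}^2\le C\ell^2(n4^{-k_0}+2^{k_0d}),\tag{11}$$
where the expectation is over the rounding.

Now remove the conditioning and put $\varepsilon_j=Y_j-f(X_j)$. We have
$$n_1(\hat\tau-\tau)=\sum_{T_i=1}\{Y_i-f(X_i)-\tau\}-\sum_{T_j=0}z_j^\circ\varepsilon_j+B(z^\circ,f).\tag{12}$$
The selection uses no main-sample outcome, so both sums are $O_P(\sqrt n)$. Also $n_1\ge\delta n/4$ with probability tending to one. Part (1) follows from (10)–(12).

*Normality.* Under the condition of part (2), $\theta\le n^{-c}$, so $2^{k_0}\asymp\ell^2$. Then (10) and (11) give $B(z^\circ,f)=o_P(\sqrt n)$.

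Every vector equal to $\pm2^{-k_0s}$ on each level-$k_0$ stratum belongs to $\mathcal C$. Rounding changes each stratum total by at most one. So by (10), at most $\ell^C\sqrt n$ pairs cross strata. Writing $j(i)$ for the partner of $i$, (7) gives
$$n_1^{-1}\sum_{T_i=1}|\beta'X_i-\beta'X_{j(i)}|^2=o_P(1).\tag{13}$$
Hence the average conditional variance of the selected controls is $\sigma_0^2+o_P(1)$, where $\sigma_0^2=E[\operatorname{var}\{Y(0)\mid X\}\mid T=1]\ge1/L$.

Condition on everything except the main-sample control outcomes. By Lyapunov's theorem, the second sum in (12), divided by $\sqrt{n_1}$, has conditional characteristic function $e^{-t^2\sigma_0^2/2}+o_P(1)$. Given the treatments, the first sum has independent, identically distributed, centered terms. They have bounded fourth moments and variance $\sigma_1^2=\operatorname{var}\{Y-f(X)\mid T=1\}$. It follows that
$$\sqrt{n_1}(\hat\tau-\tau)/(\sigma_0^2+\sigma_1^2)^{1/2}\to N(0,1).$$

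Finally, the $i$th paired difference is
$$\{Y_i-f(X_i)\}-\varepsilon_{j(i)}+\{f(X_i)-f(X_{j(i)})\}.$$
The last term is negligible in empirical mean square by (13). Chebyshev's inequality, applied with the same conditioning, gives $\hat S^2=\sigma_0^2+\sigma_1^2+o_P(1)$. ∎

For example, let $s=3$ and let $p$ be fixed. Then paired inference after the matching based on $\mathcal C$ is valid for any $d\le5$, once $n^{1/3+\epsilon}$ subjects have been set aside.

### 4.2 Limits of all designs

Only the polynomial-time lower bound uses the next assumption.

**Assumption 4.** For no $c_0>0$ does a randomized polynomial-time test for $\mathrm{CLWE}(q,c_0)$ have advantage bounded away from zero as $q\to\infty$.

Let $p=\lfloor n^\gamma\rfloor$ and $m=\lfloor n^\mu\rfloor$, where $0<\gamma<1$ and $0\le\mu\le1$. A sequence of $m$-outcome designs *attains* $\alpha$ if
$$\sup_{\mathcal M}P(|\hat\tau-\tau|>n^{-\alpha})\to0.$$
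Define
$$\alpha_{\rm stat}=\min\Big\{\frac12,\ \frac{1-\gamma+s(\mu-\gamma)_+}2\Big\},\qquad \alpha_{\rm poly}=\min\Big\{\frac12,\ \frac{s(\mu-\gamma)_+}2\Big\}.$$

**Theorem 3.** *(1) No $m$-outcome design attains any $\alpha>\alpha_{\rm stat}$.*

*(2) Under Assumption 4, no polynomial-time $m$-outcome design attains any $\alpha>\alpha_{\rm poly}$.*

Song, Zadik and Bruna (2021) used CLWE to show that a periodic link is hard to learn. Their instances are unavailable here, because Assumption 3 makes the index easy to learn. We instead hide a periodic confounder within the estimation error of the index.

The proof uses two known Gaussian devices. A Gaussian secret remains Gaussian given noisy hints, a fact exploited in lattice cryptography by Kim, Lee, Seo and Song (2023). A Gaussian observation can also be split into independent parts (Rasines and Young, 2023).

*Proof.* The bound $\alpha\le1/2$ follows by comparing $Y(1)\sim N(0,1)$ with $Y(1)\sim N(n^{-1/2},1)$. For the other bounds we turn an accurate design into a test.

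*The construction.* Let $\Gamma\ge\ell$ and $b\in[1/n,1/2]$ be chosen later, and put $\lambda=\max\{m,p\}\ell^2$. With $e_1$ the first coordinate vector, draw
$$\beta\sim N(e_1,\lambda^{-1}I),\qquad v_1=\beta+N(0,\lambda^{-1}I),\qquad v_2=\beta+N\{0,(\lambda\ell^2)^{-1}I\},$$
with independent errors. Here $\beta$ is not normalized, and $|\beta|\to1$ in probability. Put
$$\bar\beta=E(\beta\mid v_1,v_2),\qquad K=\Gamma\{\lambda(2+\ell^2)/p\}^{1/2}\sim\Gamma\ell^2/\theta,\qquad a=K^{-s}.$$
By Gaussian conditioning,
$$K\beta=K\bar\beta+\xi,\qquad \xi\sim N(0,\Gamma^2I/p)\text{ independent of }(v_1,v_2).\tag{14}$$

Draw $Z_1,\dots,Z_{4n}$ independently from $N(0,I_p)$, and put $c_j=\cos(K\beta'Z_j)$. Attach conditionally independent labels $\zeta_j\in\{-1,1\}$. Under $P_1$, the label $\zeta_j$ has mean $ac_j$ for $j\le n$ and mean $bc_j$ for $j>n$. Under $P_0$, all labels are independent fair signs.

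Draw a further fair sign $\sigma$, and treatments $T_i\sim\text{Bernoulli}(1/4)$. A control $i$ receives
$$X_i=Z_i,\qquad Y_i=\beta'Z_i+\varepsilon_i+\zeta_i,\qquad\varepsilon_i\sim N(0,1).$$
The treated subjects receive outcome zero. Their covariates are the successive $Z_j$ with $j>n$ and $\zeta_j=\sigma$, of which there are enough with probability tending to one.

Under $P_1$, given $(\beta,\sigma)$, this is therefore a random sample, up to total variation $o(1)$. The control covariates are standard normal. The treated covariates have density proportional to $1+\sigma b\cos(K\beta'x)$ relative to them, and
$$f(x)=\beta'x+a\cos(K\beta'x).$$

This law belongs to $\mathcal M$ when $1/2\le|\beta|\le2$. The density ratio is at most 1.6, so $\pi\le0.35$ and Assumption 1 holds. Assumption 2 holds because $aK^s=1$ and the conditional variance is $2-a^2\cos^2(K\beta'x)$. Condition (3) holds by normality. Lastly,
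$$P\{Y(0)>0\mid\beta'X=t\}=\tfrac12\{\Phi(t+1)+\Phi(t-1)\}+\text{an even function of }t,$$
so the first column of $M$ has norm at least an absolute constant.

Since $E\cos(K\beta'Z_1)=e^{-K^2|\beta|^2/2}$ is smaller than any power of $n$, direct integration gives
$$\tau=-\sigma ab/2+o(ab).\tag{15}$$

*Simulating the inspected outcomes.* We next supply $\beta'Z_i+\varepsilon_i$ to the design using $v_1$ in place of $\beta$. The Gaussian bound on the largest singular value and a union bound show that, with probability tending to one,
$$\Big\|\sum_{j\in I}Z_jZ_j'\Big\|\le C(p+m\ell)<\lambda\quad\text{for all }|I|\le m.\tag{16}$$
Start with $v=v_1$ and $\Omega=\lambda^{-1}I$. When the design inspects a control with covariate $x$, put $\kappa=x'\Omega x$ and draw $\eta\sim N(0,1-\kappa)$. Report $x'v+\eta$ plus that control's label, and update
$$v\leftarrow v-\frac{\Omega x\,\eta}{1-\kappa},\qquad \Omega\leftarrow\Omega+\frac{\Omega xx'\Omega}{1-\kappa}=(\Omega^{-1}-xx')^{-1}.$$
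By (16), $\kappa<1$ at every step.

Condition on $\beta$, $\sigma$, the covariates, treatments and labels, and the design's own randomness. Suppose that $v\sim N(\beta,\Omega)$ given the past reports. Then $x'v+\eta\sim N(x'\beta,1)$. It is uncorrelated with the updated $v$, hence independent of it, and the updated $v$ has mean $\beta$ and the updated covariance. By induction, the reports have exactly the law of real outcomes, even under adaptive inspection.

*The test.* Run the design on the simulated data. Write $w$ for its weights on the uninspected controls, and put $U=\sum_jw_jZ_j$. Define
$$\mathcal E=\Big\{|w_0+v_2'U+\sigma ab/2|\le\frac{ab}8+\frac{|U|}{\sqrt{\lambda\ell}}\Big\},\qquad \mathcal E'=\Big\{\Big|\sum_jw_j\zeta_j\Big|>\ell|w|\Big\}.$$
If the simulation fails, which has probability $o(1)$, neither event is declared. We claim that, if the design attains $\alpha$ and $\ell n^{-\alpha}=o(ab)$, then
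$$P_1(\mathcal E\cup\mathcal E')\to1,\qquad P_0(\mathcal E\cup\mathcal E')\le\tfrac12+o(1).\tag{17}$$

Under $P_1$, complete the sample with fresh errors $\varepsilon_j$ for the uninspected controls. With probability tending to one,
$$\Big|w_0+\beta'U+\sum_jw_j\varepsilon_j+\sum_jw_j\zeta_j-\tau\Big|\le n^{-\alpha}.$$
If $|w|>n^{-\alpha}$, the fresh Gaussian errors make the conditional probability of this event at most 0.7. Hence $|w|\le n^{-\alpha}$ with probability tending to one. Outside $\mathcal E'$, both sums are then $o_P(ab)$. Moreover, $v_2-\beta$ is independent of $U$, so $|(v_2-\beta)'U|\le|U|/\sqrt{\lambda\ell}$ with probability tending to one. With (15), this proves the first claim.

Under $P_0$, Chebyshev's inequality gives $P_0(\mathcal E')\le\ell^{-2}$. Given $v_1$ and everything the design sees, $\sigma$ is still a fair sign. Independently of it, $v_2$ is Gaussian with covariance at least $(2\lambda)^{-1}I$. There are two cases.

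- If $|U|/\sqrt{\lambda\ell}\le ab/8$, at most one value of $\sigma$ satisfies $\mathcal E$.
- Otherwise, $\mathcal E$ confines $v_2'U$ to an interval whose length is $O(\ell^{-1/2})$ standard deviations.

This proves (17).

*Proof of (2).* Suppose that $\alpha>s(\mu-\gamma)_+/2$. Take $b=1/2$, $q=\lfloor n^\epsilon\rfloor$ and $\Gamma=12\sqrt q$. For small enough $\epsilon\in(0,\gamma)$ we have $\ell n^{-\alpha}=o(ab)$.

Take $4n$ pairs $(x_j,\phi_j)$ from $\mathrm{CLWE}(q,2/\epsilon)$, and transform them as follows.

1. Pad each $x_j$ to dimension $p$ with independent standard normals.
2. Draw $R\sim\Gamma(\chi_p^2/p)^{1/2}$, which exceeds $6\sqrt q$ with probability tending to one. Add $(R^2-36q)^{1/2}x_{j,q+1}$ to $\phi_j$.
3. Apply one uniformly random rotation to all the $x_j$, and call the results $Z_j$.

Under the alternative, the phases now equal $\xi'Z_j$ modulo $2\pi$, up to noise of order $n^{-2}$. The vector $\xi$ has uniform direction and length $R$, so it has the law in (14).

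Draw $(v_1,v_2)$ from their marginal law and compute $\bar\beta$. Generate $\zeta_j$ with mean $a\cos(\phi_j+K\bar\beta'Z_j)$ for $j\le n$, and with $b$ in place of $a$ for $j>n$. Under the null these labels are fair signs, so we obtain $P_0$. Under the alternative we obtain $P_1$ with $\beta=\bar\beta+\xi/K$, up to total variation $o(1)$. Indeed, the phase noise changes some label with probability $O(1/n)$.

The event $\mathcal E\cup\mathcal E'$ can be evaluated in polynomial time without $\beta$. By (17) it has advantage at least $1/2-o(1)$. Every large $q$ arises from some $n$ that is polynomial in $q$, so this contradicts Assumption 4.

*Proof of (1).* Suppose that $\alpha>\{1-\gamma+s(\mu-\gamma)_+\}/2$. Take $\Gamma=\ell$ and $b=\sqrt{p/n}/\ell$. Then $\ell n^{-\alpha}=o(ab)$. Since $a\le1/K\le\theta/\ell^3$, we also have
$$W:=3nb^2+ma^2\le4p/\ell^2.$$

Let $h=\lfloor p/(40\ell)\rfloor$. Use $P(\chi_p^2<p/2)\le e^{-p/16}$ and a union bound over at most $2(8n)^{h+2}$ signed subsets. With probability tending to one,
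$$\Big|\sum_{j\in I}\pm Z_j\Big|^2\ge|I|p/2$$
for all signs and all $|I|\le h+2$. On this event, expanding the cosines into exponentials and using (14) gives
$$\Big|E_\xi\prod_{j\in I}c_j\Big|\le e^{-\ell^2|I|/4},\qquad |I|\le h+2.\tag{18}$$

Condition on such $Z_j$, and on $v_1$, $v_2$, $\sigma$, the treatments and all auxiliary randomness. These have the same law under $P_0$ and $P_1$ and are independent of $\xi$. The event $\mathcal E$ then depends only on a transcript of labels. The transcript consists of the $3n$ labels with $j>n$, followed by at most $m$ adaptively chosen labels. Its likelihood ratio is
$$\Lambda=E_\xi\Pi,\qquad \Pi=\prod_t(1+a_t\zeta_{j_t}c_{j_t})=1+\sum_{k\ge1}G_k .$$
Here $a_t=b$ for the first $3n$ steps and $a_t=a$ afterwards. The term $G_k$ is the $k$th elementary symmetric polynomial in the $a_t\zeta_{j_t}c_{j_t}$.

For $k\le h$, (18) gives $|E_\xi G_k|\le(4ne^{-\ell^2/4})^k$ for every transcript.

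For $k>h$, fix $\xi$ and use the recursion
$$G_k^{(t)}=G_k^{(t-1)}+a_t\zeta_{j_t}c_{j_t}G_{k-1}^{(t-1)} .$$
Under $P_0$ each new label is a fair sign given the past. Hence
$$E_0(G_k^{(t)})^2\le E_0(G_k^{(t-1)})^2+a_t^2E_0(G_{k-1}^{(t-1)})^2 .$$
By induction, $E_0G_k^2$ is at most the $k$th elementary symmetric polynomial in the $a_t^2$. So
$$E_0G_k^2\le W^k/k!\le(eW/k)^k\le4^{-k}.$$

Summing over $k$ gives $E_0|\Lambda-1|=o(n^{-3})$. Therefore $P_1(\mathcal E)\le1/2+o(1)$.

It remains to bound $P_1(\mathcal E')$. Since (18) allows two more factors, the same expansion gives, uniformly in $i\ne j$,
$$E_0\big[I(i,j\text{ uninspected})\,|E_\xi(c_ic_j\Pi)|\big]=o(n^{-3}).$$
For uninspected controls $i\ne j$, the $P_1$-mean of $\zeta_i\zeta_j$ given the transcript is $a^2E_\xi(c_ic_j\Pi)/\Lambda$. The weights are functions of the transcript. Thus, with $0/0=0$,
$$E_1\Big\{\Big(\sum_jw_j\zeta_j\Big)^2\Big/|w|^2\Big\}\le1+n^2o(n^{-3}).$$
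So $P_1(\mathcal E')\to0$, and $P_1(\mathcal E\cup\mathcal E')\le1/2+o(1)$. This contradicts (17). ∎

The hard instances are favorable to SDR. The control covariates are Gaussian, there is a single index, and the link is increasing and nearly linear. The difficulty comes from a small ripple in the link that is aligned with a ripple in the propensity score.

### 4.3 The optimal exponents

**Theorem 4.** *Suppose that*
$$0<\gamma<\gamma_0:=\frac1r\Big(1-\frac12\max\{1,d/s\}\Big).$$
*The supremum of the exponents attained by $m$-outcome designs is $\alpha_{\rm stat}$. Under Assumption 4, the supremum for polynomial-time designs is $\alpha_{\rm poly}$. The matchings based on $\mathcal C^+$ and $\mathcal C$, respectively, attain every smaller exponent. Their paired $t$-intervals are uniformly asymptotically valid when*
$$\mu>\gamma(1+1/s)\qquad\text{and}\qquad\mu>\gamma+1/s,$$
*respectively. If $d\le s\le2$, the formula for $\alpha_{\rm poly}$ is exact for every $\gamma\in(0,1)$.*

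*Proof.* We have $\theta\asymp n^{-(\mu-\gamma)_+/2}$. The condition $\gamma<\gamma_0$ gives $\omega\le n^{-1/2-\epsilon}$ for some $\epsilon>0$. Theorem 2 then gives attainment and validity, and Theorem 3 gives the converse. Section 5 shows that the matching based on $\mathcal C$ runs in polynomial time. If $d\le s\le2$, then $\omega=p/n\le\theta^2\le\theta^s$ for every $\gamma$, which proves the last assertion. ∎

Three consequences deserve mention. First, $\alpha_{\rm poly}=0$ whenever $m\le p$. No polynomial-time blind method, whatever balance criterion or propensity learner it uses, has error $n^{-\epsilon}$ uniformly over $\mathcal M$ for any $\epsilon>0$. This is a formal reason to use outcomes in the way Luo and Zhu proposed.

Second, a vanishing fraction of the outcomes suffices when $\gamma<\min\{\gamma_0,1-1/s\}$. For example, take $s=3$, $d\le3$ and $p=n^{1/5}$. The threshold is $n^{8/15}$ outcomes in polynomial time and $n^{4/15}$ with unlimited computation.

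Third, choosing the inspected subjects adaptively, or allowing negative weights, cannot improve either exponent.

## 5 Sample estimation and implementation

Let $y(z)\in\mathbb R^{\mathcal N}$ equal $1$ at each treated subject and $-z_j$ at each control $j$. Linear programming duality gives
$$\max_{\psi\in\mathcal C}|B(z,\psi)|=\sum_{k=0}^{k^*}2^{-ks}\min\{\|\varrho_k\|_1:\ y(z)-\varrho_k\perp V_k\}.\tag{19}$$
The $k$th minimum is the total weight that must be added or removed to balance all moments up to order $r$ exactly in every level-$k$ stratum. The polynomial-time procedure is as follows.

**Step 1.** Set aside $m$ subjects and apply SIR to the controls among them.

**Step 2.** Form the nested strata of $\hat\beta'X$ in the main sample.

**Step 3.** Minimize (19) jointly over $z\in\mathcal Z$ and $\varrho_0,\dots,\varrho_{k^*}$.

**Step 4.** Round and pair as in Section 3.

**Step 5.** Reveal the outcomes of the pairs and report the paired $t$-interval.

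Only nonempty strata contribute constraints. So Step 3 is a linear program with $O(n\ell)$ variables and $O(np^r\ell)$ constraints, and the whole procedure takes polynomial time.

## 6 Discussion

The results identify exponents, and do not determine logarithmic factors or constants. The lower bounds hold for all $\gamma\in(0,1)$. Outside the cases in Theorem 4, they are matched only when the term $\omega$ does not dominate. For larger $p$, balancing high-order moments is itself costly, and the exponents may differ.

The polynomial-time lower bound is conditional on Assumption 4, and it uses a rapidly oscillating propensity score. It therefore concerns designs that rely on the outcome structure and assume no model for treatment assignment.

We have also assumed one-sided overlap in the original covariates. The corresponding thresholds under the weak common support condition of Luo and Zhu, which concerns only the reduced covariates, are not addressed here.
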